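# The Inverse Randomised Horn Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomised Horn problem asks for the eigenvalue distribution of a sum or product of Haar-rotated $n\times n$ matrices with fixed spectra. We ask whether this distribution determines the spectra, up to their order and compensating scalars. For sums of Hermitian matrices and products of positive definite matrices it does, for any number of factors. For products of two unitary matrices it always does when $n\le3$, and it can fail for every $n\ge4$. We find all exceptions with two factors: they are generated by two explicit operations on spectra built from regular polygons. As a consequence, we determine when two pairs of Schubert classes of a Grassmannian have the same quantum product, up to a power of $q$.

## 1. Introduction and Main Results

Horn [Ho] asked in 1962 which eigenvalues the sum $C=A+B$ of two Hermitian matrices with prescribed spectra can have. The answer is a convex polytope [Kl, KT], and there is a similar answer for products of unitary matrices [AW]. When the eigenvectors of $A$ and $B$ are Haar distributed, the polytope carries a probability distribution. Computing it is the randomised Horn problem; see [Zu, CMZ] for sums, [FT] for unitary products and [FZ] for rank $1$.

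Zhang, Kieburg and Forrester [ZKF] treated the rank-$1$ case by spherical transforms for three operations: the sum on $\mathrm{Herm}(n)$ and the products on $\mathrm{Herm}_+(n)$ and $\mathrm U(n)$. Their three densities look alike, and each displays the input spectra in its support. Their derivation contains one real difference, however. On $\mathrm U(n)$ the transform lives on a lattice, where it can vanish on whole residue classes. This suggests reversing the problem. *Does the eigenvalue distribution of $C$ determine the input spectra at arbitrary rank, and do the three cases still agree?*

A *spectrum* is a multiset $\mathbf x$ of $n$ non-zero complex numbers. For products, the *trivial moves*
$$(\mathbf x,\mathbf y)\mapsto(\mathbf y,\mathbf x),\qquad(\mathbf x,\mathbf y)\mapsto(\gamma\mathbf x,\gamma^{-1}\mathbf y)$$
can never be detected. To describe the other moves, fix $d\ge2$ and $\omega=e^{2\pi i/d}$. A *$d$-gon* is a set $\{u,u\omega,\dots,u\omega^{d-1}\}$, and we choose a base point $u$ in each. For $I\subset\mathbb Z_d$ put $u\omega^I=\{u\omega^i:i\in I\}$.

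The vertices of a $d$-gon that have multiplicity greater than $l$ in $\mathbf x$, if there are any, form a *layer* of $\mathbf x$ of *height* $l\ge0$. Thus $\mathbf x$ is the union of its layers. A layer is *complete* if it is the whole $d$-gon.

**Definition ($d$-exchange).** Suppose that $\mathbf x$ and $\mathbf y$ together have exactly two incomplete layers, $u\omega^I$ and $v\omega^J$. Keep all complete layers and change these two as follows.

- **(E1)** If they lie in different spectra, then $|I|=|J|$. Replace them by $u\omega^J$ and $v\omega^I$, respectively.
- **(E2)** If they lie in the same spectrum, then $|I|+|J|=d$. Replace them by $u\omega^{-J^c}$ and $v\omega^{-I^c}$, with complements taken in $\mathbb Z_d$.

Other base points change the result only by a trivial move.

**Theorem 1 (Inverse Horn Problem with Two Factors).** *Let $U,V\in\mathrm U(n)$ be independent and Haar distributed. Let $\mathbf a,\mathbf b,\mathbf a',\mathbf b'$ be real diagonal matrices, regarded as multisets. Replacing $(\mathbf a,\mathbf b)$ by $(\mathbf a',\mathbf b')$ preserves the joint eigenvalue distribution of $C$ exactly in the following situations.*

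1. *(Sum on $\mathrm{Herm}(n)$) For $C=U\mathbf aU^\dagger+V\mathbf bV^\dagger$: the pair $(\mathbf a',\mathbf b')$ equals $(\mathbf a+c,\mathbf b-c)$ or $(\mathbf b+c,\mathbf a-c)$ for some $c\in\mathbb R$.*
2. *(Product on $\mathrm{Herm}_+(n)$) For $C=A^{1/2}BA^{1/2}$ with $A=Ue^{\mathbf a}U^\dagger$ and $B=Ve^{\mathbf b}V^\dagger$: the same condition holds.*
3. *(Product on $\mathrm U(n)$) For $C=Ue^{i\mathbf a}U^\dagger Ve^{i\mathbf b}V^\dagger$: the pair $(e^{i\mathbf a'},e^{i\mathbf b'})$ arises from $(e^{i\mathbf a},e^{i\mathbf b})$ by finitely many trivial moves and $d$-exchanges with $4\le d\le n$.*

An exchange with $d\le n$ requires a complete layer. Hence two unitary spectra are determined up to trivial moves if $n\le3$, or if neither contains a $d$-gon with $d\ge4$. The same is true if one spectrum is $\{u,1,\dots,1\}$, as in [ZKF], because it has at least three incomplete layers for $4\le d\le n$.

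The smallest exception has $n=4$. For unimodular $u,v$ with $u^4\ne v^4$, the spectra
$$\{u,\ iu,\ v,\ -v\}\qquad\text{and}\qquad\{iu,\ -iu,\ iv,\ -v\}\tag{1}$$
give the same distribution when paired with $\{1,i,-1,-i\}$. For any $n\ge4$, take $d=n$, $\mathbf x=\omega^{\mathbb Z_n}$ and $\mathbf y=u\omega^{\{0,1\}}\cup v\omega^{\{0,2\}^c}$ with $u^n\neq v^n$. Then (E2) is not a composition of trivial moves, since $\{0,-2\}$ is not a translate of $\{0,1\}$.

The first two cases extend to any number of factors. Call a spectrum *non-degenerate* if no ratio of two of its distinct elements is a root of unity.

**Theorem 2 (Any Number of Factors).** *Let $U_1,\dots,U_k$ be independent and Haar distributed, and let $\mathbf a_1,\dots,\mathbf a_k$ be real diagonal. Consider*
$$C=\sum_jU_j\mathbf a_jU_j^\dagger,\qquad C=GG^\dagger\text{ with }G=\prod_jU_je^{\mathbf a_j/2}U_j^\dagger,\qquad\text{or}\qquad C=\prod_jU_je^{i\mathbf a_j}U_j^\dagger .$$
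*Put $\mathbf x_j=e^{\mathbf a_j}$ in the first two cases. In the third, put $\mathbf x_j=e^{i\mathbf a_j}$ and assume that every $\mathbf x_j$ is non-degenerate. Then an arbitrary second tuple $\mathbf a_1',\dots,\mathbf a_k'$ gives the same eigenvalue distribution if and only if, after a permutation, $\mathbf x_j'=\gamma_j\mathbf x_j$ with $\prod_j\gamma_j=1$.*

Tuples of different lengths are covered by inserting identity factors. The non-degeneracy assumption cannot be dropped for any $n\ge2$; see Remark 1.

Theorem 1 also applies to Schubert calculus. For a partition $\lambda$ in the $n\times(N-n)$ rectangle, let $\sigma_\lambda$ be its Schubert class in the small quantum cohomology of the Grassmannian $\mathrm{Gr}(n,N)$. Put $\mathbf x_\lambda=\{e^{2\pi i(\lambda_j+n-j)/N}\}_{j=1}^n$.

**Corollary 3 (Equal Quantum Products).** *We have $\sigma_\lambda\sigma_\mu=q^k\sigma_{\lambda'}\sigma_{\mu'}$ for some $k\in\mathbb Z$ if and only if $(\mathbf x_\lambda,\mathbf x_\mu)$ and $(\mathbf x_{\lambda'},\mathbf x_{\mu'})$ are related as in part 3 of Theorem 1.*

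For instance, (1) gives $\sigma_{321}\sigma_2=\sigma_{321}\sigma_{11}$ in $\mathrm{Gr}(4,8)$.

We are not aware of earlier work on this inverse problem. The closest result is Rajan's theorem [Ra] that a product of non-trivial irreducible characters of a simple Lie algebra determines its factors. There the highest weights are fixed and the group element varies. Here the roles are reversed, which allows group elements of finite order to create exceptions. Corollary 3 gives the corresponding two-factor answer for the quantum product. Our proof of Theorem 2 borrows from Venkatesh and Viswanath [VV] the idea of taking a logarithm and isolating a leading term that involves all simple roots.

That Schur polynomials factorise on unions of $d$-gons goes back to Littlewood and Richardson [LR]; see also [Pr]. Kumari [Ku, Theorem 2.2] allowed one further layer of consecutive vertices, and the invariance under (E1) is close to that formula. The main work is to show that (E1) and (E2) generate all coincidences. For this we use a theorem of Chatterjee, Ghosh, Gurjar and Raj [CGGR] on matrices with equal principal minors.

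Section 2 proves Theorem 2, and with it parts 1 and 2 of Theorem 1. Section 3 shows that exchanges preserve the distribution. Section 4 proves the converse and Corollary 3.

We write $\Delta$ for the Vandermonde determinant, $\mathrm{ch}_\lambda$ for the Schur polynomial in $n$ variables, and $\boldsymbol\rho=(n-1,\dots,1,0)$. The submatrix of $M$ with rows in $X$ and columns in $Y$ is $M[X,Y]$. All statements are immediate for $n=1$, so we assume $n\ge2$.

## 2. Inverse Horn Problem for Non-degenerate Spectra

For $n=2$, the transform of a product is essentially $\prod_j\sinh(m\theta_j)$ in the non-compact cases and $\prod_j\sin(m\theta_j)$ in the compact case. In the first expression the $\theta_j$ can be found one at a time from the behaviour as $m\to\infty$. We carry this idea over to all $n$ and to non-degenerate unitary spectra.

### 2.1 Spherical Transforms and Recurrent Sequences

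Let $V_{\mathbf x}$ be the space of sequences on $\mathbb Z$ that satisfy the linear recurrence with characteristic polynomial $P_{\mathbf x}(z)=\prod_{u\in\mathbf x}(z-u)$. It is shift invariant, and any $n$ consecutive values are coordinates on it. A basis $f_1,\dots,f_n$ consists of the sequences $s^lu^s$, where $u\in\mathbf x$ and $l$ is less than the multiplicity of $u$. For $\mathbf s\in\mathbb Z^n$ put
$$D_{\mathbf x}(\mathbf s)=\frac{\det[f_j(s_k)]_{j,k=1}^n}{\det[f_j(\rho_k)]_{j,k=1}^n}.$$
This function is antisymmetric, and
$$D_{\mathbf x}(\lambda+\boldsymbol\rho)=\mathrm{ch}_\lambda(\mathbf x),\qquad D_{\mathbf x}(s_1+1,\dots,s_n+1)=\det(\mathbf x)\,D_{\mathbf x}(\mathbf s).\tag{2}$$

**Lemma 4 (Reduction to Characters).** *In each of the three cases, without any non-degeneracy assumption, equality of the eigenvalue distributions implies*
$$\prod_{j=1}^kD_{\mathbf x_j}(\mathbf s)=\prod_{j=1}^kD_{\mathbf x_j'}(\mathbf s)\qquad(\mathbf s\in\mathbb Z^n).\tag{3}$$
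*On $\mathrm U(n)$ the converse holds as well.*

*Proof.* The spherical functions are the Harish-Chandra–Itzykson–Zuber (HCIZ) integral, the Gelfand–Naimark integral and the normalised characters; see [He] and [ZKF, Sections 2.1, 3.1, 4.1]. At an integer vector $\mathbf s$ with distinct entries, each has the form $c_{\mathbf x}D_{\mathbf x}(\mathbf s)/\Delta(\mathbf s)$ with $c_{\mathbf x}\ne0$. By the convolution theorem, its expectation at $C$ is the product of its values at the factors. This gives (3) up to a constant, and $\mathbf s=\boldsymbol\rho$ shows that the constant is $1$. On $\mathrm U(n)$ the constant $c_{\mathbf x}$ is independent of $\mathbf x$, and the characters span a dense space of continuous class functions. ∎

### 2.2 Separation of the Factors and Proof of Theorem 2

The stated condition is sufficient, since scalars can be moved between the factors and the three convolutions are commutative. Spectra of positive numbers are non-degenerate. It therefore remains to deduce the condition from (3) when $\mathbf x_1,\dots,\mathbf x_k$ are non-degenerate.

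#### Step 1: Introducing a continuous variable

Let $\Gamma\subset\mathbb C^\times$ be generated by the elements of all $2k$ spectra. Choose a homomorphism $\ell:\Gamma\to\mathbb R$ whose kernel is the torsion subgroup. For $\mathbf s\in\mathbb Z^n$ and $\mathbf z\in\mathbb R^n$, let $E_{\mathbf x}(\mathbf s,\mathbf z)$ be the determinant whose $j$-th column $g_j$ has the entries
$$z_j^l\,u^{s_j}e^{\ell(u)z_j},$$
with $(u,l)$ indexing the basis of $V_{\mathbf x}$.

The functions $\prod_js_j^{l_j}u_j^{s_j}$ are linearly independent on $\mathbb Z^n$. Thus (3) is a formal identity between these monomials. Substituting in it gives
$$\prod_jE_{\mathbf x_j}(\mathbf s,\mathbf z)=c\prod_jE_{\mathbf x_j'}(\mathbf s,\mathbf z),\qquad c\ne0.\tag{4}$$

If $\mathbf x$ is degenerate, then $E_{\mathbf x}(0,\mathbf z)$ has two equal rows and vanishes. Otherwise $\ell(\mathbf x)$ has the same multiplicities as $\mathbf x$, and the HCIZ formula gives
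$$E_{\mathbf x}(0,\mathbf z)=c'_{\mathbf x}\Delta(\mathbf z)H(\mathbf z),\qquad H(\mathbf z)=\mathbb E\,e^{\operatorname{Tr}U\ell(\mathbf x)U^\dagger\mathbf z}>0,\qquad c'_{\mathbf x}\neq0.\tag{5}$$
By (4), the $\mathbf x_j'$ are therefore non-degenerate too.

#### Step 2: A mixed logarithmic derivative

Put $L_{\mathbf x}=\partial_{z_1}\partial_{z_n}\log E_{\mathbf x}$ and $[f,h]=\det(f,g_2,\dots,g_{n-1},h)$. With primes denoting $z$-derivatives, the three-term Plücker relation gives
$$L_{\mathbf x}=\frac{[g_1,g_1']\,[g_n,g_n']}{[g_1,g_n]^2}.\tag{6}$$
At $\mathbf s=0$ the determinants in the numerator are confluent limits of (5). Hence
$$L_{\mathbf x}(0,\mathbf z)=\frac{H(z_1,z_1,z_2,\dots,z_{n-1})\,H(z_2,\dots,z_{n-1},z_n,z_n)}{(z_1-z_n)^2\,H(\mathbf z)^2}>0 .$$
Here the rational prefactor does not depend on $\mathbf x$, so it can be read off from the case $H=1$.

Now take $\mathbf z=\theta\boldsymbol\rho$ with $\theta\to\infty$, and list $\mathbf x=(u_1,\dots,u_n)$ by decreasing $\ell$. Expand each determinant in (6), and collect the terms according to the elements of $\mathbf x$ assigned to each $z_j$. Each group is the product of a character of $\mathbf s$, an exponential in $\theta$, and a polynomial in $\theta$ that does not depend on $\mathbf s$.

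By the rearrangement inequality, only the order-preserving assignment has the largest exponential rate. Its polynomial is non-zero, since Laplace's method shows that $H$ attains this rate. Taking the quotient of the three leading characters, we find
$$\lim_{\theta\to\infty}\frac{L_{\mathbf x}(\mathbf s,\theta\boldsymbol\rho)}{L_{\mathbf x}(0,\theta\boldsymbol\rho)}=\chi_{\mathbf x}(\mathbf s):=\prod_{j=1}^{n-1}\Big(\frac{u_{j+1}}{u_j}\Big)^{s_j-s_{j+1}}.$$

Equation (4) gives $\sum_jL_{\mathbf x_j}=\sum_jL_{\mathbf x_j'}$. Divide by the positive value of this sum at $\mathbf s=0$, and pass to a subsequence in $\theta$. We obtain $\sum_jp_j\chi_{\mathbf x_j}=\sum_jp_j'\chi_{\mathbf x_j'}$ with probability vectors $p,p'$. Distinct characters are linearly independent, so $\chi_{\mathbf x_i}=\chi_{\mathbf x_j'}$ for some $i,j$. This means that $\mathbf x_j'=\gamma\mathbf x_i$ for some $\gamma$.

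Since $E_{\gamma\mathbf x}=\gamma^{\sum s_j}e^{\ell(\gamma)\sum z_j}E_{\mathbf x}$, we have $L_{\gamma\mathbf x}=L_{\mathbf x}$. We delete the two equal terms from the sums and repeat. After a permutation, $\mathbf x_j'=\gamma_j\mathbf x_j$ for all $j$. For $\gamma=\prod_j\gamma_j$, equation (4) then says that $\gamma^{\sum s_j}e^{\ell(\gamma)\theta\sum\rho_j}$ is the same constant for every $\mathbf s$ and all large $\theta$. Thus $\gamma=1$. ∎

**Remark 1.** Let $\mathbf x$ consist of the $n$-th roots of unity, and $\mathbf y$ of the $(n+1)$-th roots of unity other than $1$. Modulo $P_{\mathbf x}$ we have $z^n=1$. Modulo $P_{\mathbf y}$ we have $z^{n+1}=1$ and $1+z+\dots+z^n=0$. Hence $D_{\mathbf x}$ and $D_{\mathbf y}$ take only the values $0$ and $\pm1$. By Lemma 4, the tuples $(\mathbf x,\mathbf x,\mathbf x,\mathbf y)$ and $(\mathbf x,\mathbf y,\mathbf y,\mathbf y)$ give the same distribution, although $\mathbf y$ is not a multiple of $\mathbf x$.

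## 3. Polygon Exchanges

For $\mathbf x=\{1,i,-1,-i\}$, the function $D_{\mathbf x}(\mathbf s)$ vanishes unless the $s_j$ are distinct modulo $4$. A product with this factor therefore sees only part of the transform of the other factor, which makes (1) possible. To handle such effects in general, we attach a kernel to each pair of spectra.

Write $(\mathbf x,\mathbf y)\sim(\mathbf x',\mathbf y')$ if $D_{\mathbf x}D_{\mathbf y}=D_{\mathbf x'}D_{\mathbf y'}$. By (2), this is equivalent to
$$\mathrm{ch}_\lambda(\mathbf x)\,\mathrm{ch}_\lambda(\mathbf y)=\mathrm{ch}_\lambda(\mathbf x')\,\mathrm{ch}_\lambda(\mathbf y')\quad\text{for all partitions }\lambda.\tag{7}$$
By Lemma 4, part 3 of Theorem 1 follows from the next statement. It also decides when two Schur measures [Ok], each with $n+n$ non-zero parameters, have the same weights.

**Proposition 5.** *Complex spectra satisfy (7) if and only if the two pairs are connected by trivial moves and $d$-exchanges with $4\le d\le n$.*

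It suffices to prove this with $2\le d\le n$. Indeed, for $d\le3$ any two subsets of $\mathbb Z_d$ of the same size are translates. Then $J=I+k$ in (E1), and $(-J^c,-I^c)=(I+k,J+k)$ in (E2). Both exchanges are thus trivial moves with $\gamma=\omega^{\pm k}$.

### 3.1 The Reproducing Kernel of a Pair

From now on $\mathbb F$ is either $\mathbb C$ or the algebraic closure $\overline{\mathbb F}_p$, with $p>2n+2$. Spectra, the spaces $V_{\mathbf x}$ with their bases, and the relation $\sim$ make sense over $\mathbb F$. So do layers and exchanges if $p\nmid d$, with $\omega$ a primitive $d$-th root of unity. Equation (2) remains true. Indeed, for non-negative $s_k$, the value $D_{\mathbf x}(\mathbf s)$ is the determinant of the remainders of the $z^{s_k}$ modulo $P_{\mathbf x}$, which is an integer polynomial in $\mathbf x$.

Fix $N\ge n$ and the field of rational functions $\mathbb L=\mathbb F(t_0,\dots,t_{N-1})$. We restrict sequences to $\{0,\dots,N-1\}$, extend scalars to $\mathbb L$, and put
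$$\langle f,g\rangle=\sum_st_sf(s)g(s).$$
By the Cauchy–Binet formula, the Gram determinant of $V_{\mathbf x}$ against $V_{\mathbf y}$ is a non-zero constant times
$$F(\mathbf t)=\sum_{N>s_1>\dots>s_n\ge0}D_{\mathbf x}(\mathbf s)D_{\mathbf y}(\mathbf s)\,t_{s_1}\cdots t_{s_n}.$$
The coefficient of $t_0\cdots t_{n-1}$ is $1$, so the two spaces have dual bases $f_j$ and $g_j$. The *kernel* of the pair is the $N\times N$ matrix
$$K(r,s)=\sum_jf_j(r)g_j(s).$$
Its columns span $V_{\mathbf x}$ and its rows span $V_{\mathbf y}$. It is characterised by
$$K(r,\cdot)\in V_{\mathbf y},\qquad\langle f,K(r,\cdot)\rangle=f(r)\quad(f\in V_{\mathbf x}).\tag{8}$$
Swapping $\mathbf x$ and $\mathbf y$ transposes $K$. Writing $K$ in terms of the inverse Gram matrix gives
$$\frac{F(\mathbf t+\mathbf t')}{F(\mathbf t)}=\det\big(1+\mathrm{diag}(\mathbf t')K\big),\qquad\frac{\partial K(r,w)}{\partial t_s}=-K(r,s)K(s,w).\tag{9}$$
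In particular, the kernels of equivalent pairs have the same principal minors.

The *cycle product* of three distinct indices is $K\langle r,s,w\rangle=K(r,s)K(s,w)K(w,r)$. We say that a second matrix *keeps* the triple if it has the same cycle product in each orientation. It *reverses* the triple if the products of the two orientations are interchanged.

### 3.2 Effect of an Exchange and Proof of Sufficiency

**Lemma 6 (Effect of an Exchange).** *A $d$-exchange with $2\le d\le n$ produces an equivalent pair. Its kernel reverses the triples whose points are pairwise incongruent modulo $d$, and keeps all other triples.*

*Proof.* Let $\mathcal P$ be the algebra of $d$-periodic sequences, and let $\mathcal P_I$ be the span of the $\omega^{is}$ with $i\in I$. A layer $u\omega^I$ of height $l$ contributes the direct summand $s^lu^s\mathcal P_I$ to $V_{\mathbf x}$. We call $s^lu^s$ its *generator*.

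An exchange preserves heights, and hence generators. This needs checking only in (E2) with both layers on one $d$-gon, where $J\subset I$ implies $-I^c\subset-J^c$.

For $\tau\in\mathcal P$ and $|I_1|=|I_2|$ put
$$\Phi_{I_1,I_2}=\det\Big[\sum_{e\in\mathbb Z_d}\tau_e\,\omega^{(i+j)e}\Big]_{i\in I_1,\,j\in I_2}.$$
If this is non-zero, let $\bar K_{I_1,I_2}$ be the kernel of $(\mathcal P_{I_1},\mathcal P_{I_2})$ for the form $\sum_e\tau_ef(e)g(e)$. We shall show that
$$F=\mathrm{const}\cdot F^*\,\Phi_{I_1,I_2},\qquad K(r,s)=K^*(r,s)+A(r)\,\bar K_{I_1,I_2}(r,s)\,B(s).\tag{10}$$
Here $K^*(r,s)=0$ unless $r\equiv s\pmod d$. The exchange swaps $I_1$ and $I_2$, and leaves $F^*,K^*,A,B,\tau$ unchanged.

*Case (E1).* Let $V^0$ and $W^0$ be the spaces belonging to the complete layers of $\mathbf x$ and $\mathbf y$. They are $\mathcal P$-modules of equal dimension. By Section 3.1 they are in duality, with Gram determinant $F^0$ and kernel $K^0$. As both split into residue classes, $K^0(r,s)=0$ unless $r\equiv s$.

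Write $V_{\mathbf x}=V^0\oplus\xi\mathcal P_I$ and $V_{\mathbf y}=W^0\oplus\eta\mathcal P_J$. Correct the generators $\xi$ and $\eta$ by elements of $V^0$ and $W^0$ so that $\xi\perp W^0$ and $\eta\perp V^0$. The decompositions persist, and $\xi\mathcal P\perp W^0$ and $\eta\mathcal P\perp V^0$. Thus (10) holds with
$$(I_1,I_2)=(I,J),\quad F^*=F^0,\quad K^*=K^0,\quad A=\xi,\quad B=\eta,\quad\tau_e=\langle\xi1_e,\eta\rangle,$$
where $1_e$ is the indicator of the class $e$.

*Case (E2).* By symmetry, let both incomplete layers lie in $\mathbf y$. Define $W^0$ as before. Define $V^0$ from all layers of $\mathbf x$ except one that is topmost on its $d$-gon. After the same correction of the generators,
$$V_{\mathbf x}=V^0\oplus\xi\mathcal P,\qquad V_{\mathbf y}=W^0\oplus\eta_1\mathcal P_I\oplus\eta_2\mathcal P_J .$$
If the two layers lie on one $d$-gon, let $\eta_1$ belong to the lower one.

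The space $W^0\oplus\eta_1\mathcal P$ belongs to a spectrum of size $n$, so it is in duality with $V_{\mathbf x}$. Hence all $\alpha_e=\langle\xi1_e,\eta_1\rangle$ are non-zero. The Gram determinant and the kernel of this auxiliary pair are
$$F^*=F^0\prod_e\alpha_e,\qquad K^*(r,s)=K^0(r,s)+1_r(s)\,\xi(r)\eta_1(s)/\alpha_r .$$
Put
$$\tau_e=\langle\xi1_e,\eta_2\rangle/\alpha_e,\quad A=\xi/\alpha,\quad B=\eta_2-\tau\eta_1,\quad(I_1,I_2)=(-I^c,J).$$

Up to a constant, $F/F^*$ is the $d\times d$ determinant with columns $(\omega^{ie})_e$ for $i\in I$ and $(\tau_e\omega^{je})_e$ for $j\in J$. Multiplication by the Fourier matrix $[\omega^{-ie}]$ makes it block triangular. This gives the first formula in (10).

For the second formula we check (8). The reproducing property holds because $B\mathcal P\perp V_{\mathbf x}$. The $r$-th row of the proposed kernel is
$$K^0(r,\cdot)+A(r)\Big[\big(1_r-\tau\bar K(r,\cdot)\big)\eta_1+\bar K(r,\cdot)\,\eta_2\Big].$$
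Here $\bar K(r,\cdot)\in\mathcal P_J$. By the reproducing property of $\bar K$, the sequence $1_r-\tau\bar K(r,\cdot)$ is orthogonal to $\mathcal P_{-I^c}$ for the unweighted form on $\mathbb Z_d$. It therefore lies in $\mathcal P_I$, and the row lies in $V_{\mathbf y}$. The exchange replaces $(-I^c,J)$ by $(J,-I^c)$, so (10) is established.

In both cases, swapping $I_1$ and $I_2$ fixes $\Phi$ and transposes $\bar K$. Hence $F$ changes by a constant factor. The coefficient of $t_0\cdots t_{n-1}$ shows that this factor is $1$. Since $N$ is arbitrary, the pairs are equivalent.

For three distinct classes, transposing $\bar K$ reverses the cycle product. If $r\equiv s\not\equiv w$, then $K(r,s)$ and $K(s,w)K(w,r)$ are unchanged. Entries within one class are unchanged too. ∎

This proves the "if" part of Proposition 5.

## 4. Inverse Horn Problem on $\mathrm U(n)$

Generically, the principal minors determine a matrix up to transposition and diagonal similarity [Lo]. These two operations will correspond to the trivial moves. The exceptions come from blocks of rank one, and we use shift invariance to locate those blocks.

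### 4.1 Cuts and Principal Minors

Let $M$ be a square matrix with no zero entry. A non-empty proper set $X$ of indices is a *cut* if $M[X,X^c]$ and $M[X^c,X]$ have rank one. We count singletons and their complements as cuts. The *cut-transpose* $M^X$, introduced in [Al], is defined by
$$M=\begin{pmatrix}M_1&f_1g_2^T\\f_2g_1^T&M_2\end{pmatrix},\qquad M^X=\begin{pmatrix}M_1&f_1f_2^T\\g_2g_1^T&M_2^T\end{pmatrix},$$
where $M_1=M[X,X]$. We use the following case of [CGGR, Theorem 1.1].

**Theorem 7 (Chatterjee, Ghosh, Gurjar, Raj).** *Let $M$ and $M'$ be matrices over any field, with no zero entries and with equal corresponding principal minors. Then a finite sequence of cut-transposes, each along a cut of the current matrix, takes $M$ to a matrix diagonally similar to $M'$ or to its transpose.*

Two sets $X,Y$ *cross* if their four *corners* $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $(X\cup Y)^c$ are non-empty. We need some elementary facts of the kind used in [CGGR].

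**Lemma 8 (Crossing Cuts).** *Let $X$ be a cut of $M$.*

1. *If a cut $Y$ crosses $X$, then the four corners are cuts.*
2. *$M^X$ keeps the triples with at least two points in $X$, and reverses the others.*
3. *Let $Y$ be a cut of $M^X$. If $Y$ does not cross $X$, then it is a cut of $M$. Otherwise the symmetric difference $X\triangle Y$ is a cut of $M$.*

*Proof.* The rows indexed by $X\cap Y$ are proportional on $X^c$ and on $Y^c$. These sets overlap, so the rows are proportional on their union. The same holds for columns and for the other corners. This proves part 1. Part 2 is read off from the definition.

For part 3, say that $rs|wz$ *splits* if $M[\{r,s\},\{w,z\}]$ and $M[\{w,z\},\{r,s\}]$ are singular. A set $Y$ is a cut exactly when this happens for all distinct $r,s\in Y$ and $w,z\notin Y$.

On four points of which at least three lie on one side of $X$, the matrix $M^X$ is diagonally similar to $M$ or $M^T$. If $r,s\in X$ and $w,z\notin X$, then $rs|wz$ splits for both matrices. Moreover, $rw|sz$ splits for $M^X$ if and only if $rz|sw$ splits for $M$, because the relevant minors are equal. This last pattern occurs for $Y$ only if $Y$ crosses $X$, which proves the first assertion.

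If $Y$ crosses $X$, the corners are cuts of $M^X$ that do not cross $X$. They are therefore cuts of $M$. Whether a union of two corners is a cut is then decided by one point from each corner, and the second assertion follows. ∎

### 4.2 Shift-Invariant Cuts and Proof of Necessity

We prove the following statement by induction on $n$, the case $n=1$ being clear.

$(*)$ *If (7) holds, then $(\mathbf x',\mathbf y')$ arises from $(\mathbf x,\mathbf y)$ by at most $n$ exchanges with $2\le d\le n$, followed by at most one swap and one rescaling.*

#### Step 1: Reduction to a periodic kernel without zeros

The equations (7) have integer coefficients. By Hilbert's basis theorem, finitely many of them imply the rest over every field. Thus $(*)$ is a first-order sentence in the language of rings. By the Lefschetz principle [Ma, Section 2.2], it holds in $\mathbb C$ if it holds in $\overline{\mathbb F}_p$ for all large $p$. We therefore take $\mathbb F=\overline{\mathbb F}_p$ with $p>2n+2$.

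Choose a finite subfield, of order $Q$, that contains the four spectra and the $d$-th roots of unity for all $d\le n$. Exchanges do not leave this subfield. For $N=p(Q-1)$, all the sequences $s^lu^s$ that occur are $N$-periodic. We index the kernel by $\mathbb Z_N$. Then
$$\text{the automorphism }t_s\mapsto t_{s+1}\text{ of }\mathbb L\text{ sends }K(r,s)\text{ to }K(r+1,s+1).\tag{11}$$

By (9), $K(r,s)\neq0$ and $K(s,w)\ne0$ imply $K(r,w)\ne0$. Together with (11), this shows that $\{s:K(0,s)\ne0\}$ is a subgroup $e\mathbb Z_N$, with $e\mid N$. The products $K(r,s)K(s,r)$ are determined by the principal minors, so $e$ is the same for equivalent pairs.

Suppose that $e>1$. Then $K$ is block diagonal, so $V_{\mathbf x}$ splits into $e$ parts of equal dimension, supported on the residue classes. Hence $e\mid n$, and $\mathbf x$ is invariant under multiplication by the $e$-th roots of unity. That is, $P_{\mathbf x}(z)=P_{\bar{\mathbf x}}(z^e)$ for a spectrum $\bar{\mathbf x}$ of size $n/e$. The same holds for the other three spectra.

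Replace the entries of $\boldsymbol\rho$ that are divisible by $e$ with $e\bar{\mathbf s}$, where $\bar{\mathbf s}\in\mathbb Z^{n/e}$. At this vector $D_{\mathbf x}$ equals $D_{\bar{\mathbf x}}(\bar{\mathbf s})$. Therefore $(\bar{\mathbf x},\bar{\mathbf y})\sim(\bar{\mathbf x}',\bar{\mathbf y}')$. Taking preimages under $z\mapsto z^e$ turns trivial moves into trivial moves and $d$-exchanges into $de$-exchanges. So $(*)$ follows by induction.

We may now assume that the kernels of all pairs under consideration have no zero entries.

#### Step 2: Residue classes as cuts

Let $r_{\mathbf x}(X)$ be the dimension of the restriction of $V_{\mathbf x}$ to $X$. Then
$$\operatorname{rank}K[X,X^c]=r_{\mathbf x}(X)+r_{\mathbf y}(X^c)-n.\tag{12}$$
Indeed, by (8) the rows indexed by $X$ span the orthogonal complement in $V_{\mathbf y}$ of $\{f\in V_{\mathbf x}:f|_X=0\}$. This complement has dimension $r_{\mathbf x}(X)$. It contains $\{g\in V_{\mathbf y}:g|_{X^c}=0\}$, which has dimension $n-r_{\mathbf y}(X^c)$ and is the kernel of restriction to $X^c$.

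Let $d\mid N$ with $d\geq 2$ and $p\nmid d$, and let $X$ be the union of the classes in $T\subset\mathbb Z_d$. The generators of different layers are linearly independent on each class. Hence
$$r_{\mathbf x}(X)=\sum_{\text{layers }u\omega^I\text{ of }\mathbf x}\operatorname{rank}\,[\omega^{ie}]_{i\in I,\,e\in T}.\tag{13}$$
If $X$ is a single class, then (12) equals the number of layers of $\mathbf x$ minus the number of complete layers of $\mathbf y$. The ranks of $K[X,X^c]$ and $K[X^c,X]$ therefore add up to the total number of incomplete layers. Both ranks are positive, so we obtain:

**(A)** For $2\le d\le n$ with $d\mid N$, the classes modulo $d$ are cuts if and only if a $d$-exchange is available.

Now let a class modulo $d>n$ be a cut. Its complement contains $n$ consecutive integers. By (12), the restrictions of $V_{\mathbf x}$ and $V_{\mathbf y}$ to the class are one-dimensional. Thus the shift by $d$ acts on each space as a scalar. Rows of $K$ with congruent indices are then proportional, and so are columns. This gives:

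**(B)** If $d>n$ and the classes modulo $d$ are cuts, then a triple with two congruent points has the same cycle product in both orientations.

#### Step 3: The structure of all cuts

This step is a shift-invariant instance of the decomposition theory of Cunningham and Edmonds [CE]. We give a direct proof.

Call a cut *strong* if it crosses no cut. By (11), translates of cuts are cuts. A strong cut with at most $N/2$ elements is equal to or disjoint from each of its translates, so it is a residue class. Two such classes containing $0$ do not cover $\mathbb Z_N$, so they are nested. The moduli of these strong classes thus form a chain
$$d_1\mid d_2\mid\dots\mid d_h=N,$$
and we put $d_0=1$.

Let $R$ be a class modulo $d_j$, with $0\le j<h$. Its *branches* are the classes modulo $d_{j+1}$ inside $R$, together with $R^c$ if $j>0$. They are strong cuts and partition $\mathbb Z_N$. As a cut $Y$ crosses no branch, there are two possibilities:

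- (a) $Y$ or $Y^c$ lies in one branch;
- (b) $Y$ is a union of branches, with at least two branches on each side.

Strong cuts are of type (a). A cut that crosses a cut of type (b) is again of type (b).

**Claim.** *If $R$ has a cut of type (b), then every non-empty proper union of its branches is a cut.*

Form a graph on the branches, joining two of them when their union is a cut. It has at least four vertices. We first show that it is connected.

Suppose that the branches fall into two non-empty families with no edge between them, and let $S$ and $S^c$ be their unions. Some cut of type (b) meets both $S$ and $S^c$: take one of two crossing cuts of type (b), or a complement. Let $W$ be such a cut with the fewest branches. It has at least three branches.

If a cut $Z$ crosses $W$, then $W\cap Z$ and $W\setminus Z$ are cuts. By minimality they are $W\cap S$ and $W\setminus S$, in some order. Such a $Z$ exists, because $W$ is not strong. We may therefore assume that $W_1=W\cap S$ is a cut with at least two branches.

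Some cut $Z'$ crosses $W_1$. By the preceding paragraph, $Z'$ cannot cross $W$. After taking a complement if necessary, $Z'\subset W$. Then $Z'$ is smaller than $W$ and meets both $S$ and $S^c$, a contradiction. So the graph is connected.

Suppose next that a branch $B$ has three neighbours $B_1,B_2,B_3$. Then $B_1\cup B_2$ is a cut. With four branches it is the complement of $B\cup B_3$. With more, it is a corner of the crossing cuts $B\cup B_1\cup B_2$ and $B\cup B_3$. Hence the neighbours of a vertex of degree at least three form a clique, and they have degree at least three themselves. By connectivity, one such vertex makes the graph complete.

Translation by $d_j$ permutes the branches inside $R$ transitively. If $j>0$, then $R^c$ is adjacent to one of them, and hence to all. Its degree is then at least three.

Suppose that $j=0$ and that all degrees are at most two. With $d=d_1\ge4$, the graph is a cycle on $\mathbb Z_d$ with edges $\{e,e+k\}$, where $k$ is coprime to $d$. There are two cases.

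- If $p\nmid d$, the matrices in (13) for $T=\{0,k\}$ and for $T^c=\{2k,\dots,(d-1)k\}$ are Vandermonde matrices up to scaling, and have full rank. The ranks (12) for any other pair of classes are thus no larger. So every pair of classes is a cut, a contradiction.
- If $p\mid d$, then $d>2n+2$, and the complement of the classes $0$ and $k$ contains $n$ consecutive integers. By (12), the shifts by $d$ and by $k$ act on $V_{\mathbf x}$ as scalars. Then so does the shift by $1$, contradicting $n\ge2$.

The graph is therefore complete. Adding one branch at a time and using part 1 of Lemma 8 proves the Claim. It has two consequences.

**(C)** The symmetric difference of two crossing cuts $X,Y$ is a cut.

To see this, take $j$ maximal such that a class $R$ modulo $d_j$ contains $X$ or $X^c$. Since $X$ is not strong, $j<h$ and $X$ is of type (b) for $R$. So is $Y$, and the Claim applies.

**(D)** If $R$ has a cut of type (b), then a triple in three different branches of $R$ has the same cycle product in both orientations.

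Indeed, let $r,s,w$ be the triple and take $z$ in a fourth branch. By the Claim, $K(r,s)=K(r,w)K(z,s)/K(z,w)$. Multiplying this by its two cyclic permutations in $r,s,w$ gives $K\langle r,s,w\rangle=K\langle r,w,s\rangle$.

#### Step 4: From cut-transposes to exchanges

Let $K'$ be the kernel of $(\mathbf x',\mathbf y')$, and apply Theorem 7 to $K$ and $K'$ over $\mathbb L$. By induction along the sequence, using (C) and part 3 of Lemma 8, every cut of every matrix in it is a cut of $K$. In particular, by symmetry, equivalent pairs have the same cuts.

Define the *depth* of a triple as the largest $j$ such that two of its points are congruent modulo $d_j$. The triples of depth $j$ are exactly those lying in three different branches of some class modulo $d_j$.

We show that for each $j$ the kernel $K'$ keeps all triples of depth $j$ or reverses all of them. By (11), it suffices to consider the triples in three different branches of $R=d_j\mathbb Z_N$. By part 2 of Lemma 8, each of them is kept or reversed. If all cuts are of type (a) for $R$, every cut-transpose in the sequence treats all these triples alike. Otherwise keeping and reversing coincide, by (D).

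Put $\varepsilon_j=1$ if the triples of depth $j$ are kept, and $\varepsilon_j=-1$ if they are reversed; if both hold, either sign may be used. By (B), we may choose $\varepsilon_j=\varepsilon_{j-1}$ whenever $d_j>n$.

For each $1\le j<h$ with $\varepsilon_j\ne\varepsilon_{j-1}$, perform a $d_j$-exchange. There are at most $n$ of them. Each is available by (A), because the intermediate pairs are equivalent to $(\mathbf x,\mathbf y)$ and so have the same cuts.

By Lemma 6, a $d_j$-exchange reverses the triples of depth less than $j$ and keeps the others. The total sign at depth $i$ is therefore
$$\prod_{i<j<h}\varepsilon_j\varepsilon_{j-1}=\varepsilon_i\varepsilon_{h-1}.$$
If $\varepsilon_{h-1}=-1$, we also swap the two spectra. We reach a pair $(\mathbf x'',\mathbf y'')$ whose kernel $K''$ has the same principal minors and the same cycle products as $K'$.

The quotients $\kappa(r,s)=K'(r,s)/K''(r,s)$ then satisfy $\kappa(r,s)\kappa(s,w)=\kappa(r,w)$. Hence $\kappa(r,s)=\psi(r)/\psi(s)$ for a nowhere vanishing sequence $\psi$. Comparing column spaces and row spaces gives
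$$V_{\mathbf x'}=\psi V_{\mathbf x''},\qquad V_{\mathbf y'}=\psi^{-1}V_{\mathbf y''}.$$

All four spaces are shift invariant. Multiplication by $\gamma(s)=\psi(s+1)/\psi(s)$ therefore preserves $V_{\mathbf x''}$, and multiplication by $\gamma^{-1}$ preserves $V_{\mathbf y''}$. By (8), we get $\gamma(r)K''(r,s)/\gamma(s)=K''(r,s)$. Since $K''$ has no zero entries, $\gamma$ is constant.

Comparing the eigenvalues of the shift now gives $\mathbf x'=\gamma\mathbf x''$ and $\mathbf y'=\gamma^{-1}\mathbf y''$. This proves $(*)$ and Proposition 5. Over $\mathbb C$, exchanges preserve the unit circle, so $|\gamma|=1$ for unitary spectra. Theorem 1 is proved. ∎

### 4.3 Quantum Products and Proof of Corollary 3

At $q=1$, the complexified quantum cohomology ring is the algebra of functions on the $n$-element sets of roots of $z^N=(-1)^{n-1}$, and $\sigma_\lambda$ is the function $\mathrm{ch}_\lambda$; see [Ri]. Fix one root $\zeta$. These sets are the $\zeta\mathbf x_\nu$, with $\nu$ in the rectangle. The bialternant formula gives
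$$\sigma_\lambda(\zeta\mathbf x_\nu)=\zeta^{|\lambda|}\,\frac{\Delta(\mathbf x_\lambda)}{\Delta(\mathbf x_\nu)}\,\mathrm{ch}_\nu(\mathbf x_\lambda).$$
The function $D_{\mathbf x_\lambda}$ is $N$-periodic in each variable, and $\mathrm{ch}_\emptyset=1$. Hence $(\mathbf x_\lambda,\mathbf x_\mu)\sim(\mathbf x_{\lambda'},\mathbf x_{\mu'})$ if and only if $\sigma_\lambda\sigma_\mu=c\,\sigma_{\lambda'}\sigma_{\mu'}$ at $q=1$ for some constant $c$. In that case
$$|c|=\frac{|\Delta(\mathbf x_\lambda)\Delta(\mathbf x_\mu)|}{|\Delta(\mathbf x_{\lambda'})\Delta(\mathbf x_{\mu'})|}.$$
Both products are non-zero and have non-negative structure constants, so $c>0$. The grading restores the power of $q$. By Proposition 5, it remains to show that $|\Delta(\mathbf x)\Delta(\mathbf y)|$ is preserved by exchanges of unimodular spectra without repeated elements.

The product of the distances from $u\omega^i$ to a complete layer with base point $w$ is $|u^d-w^d|$, independently of $i$. So only the two incomplete layers matter. The exchange (E1) swaps $|\Delta(\omega^I)|$ and $|\Delta(\omega^J)|$.

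For (E2), the identity $\prod_{j\ne i}|\omega^i-\omega^j|=d$ gives $|\Delta(\omega^{-I^c})|=d^{d/2-|I|}|\Delta(\omega^I)|$. Since $|I|+|J|=d$, the product $|\Delta(\omega^I)\Delta(\omega^J)|$ is preserved. The distance $|u\omega^i-v\omega^j|$ depends only on $k=i-j$. This difference occurs $|I\cap(J+k)|$ times before the exchange and $|I^c\cap(J+k)^c|$ times after it. These numbers are equal, again because $|I|+|J|=d$. Hence $c=1$. ∎

## 5. Conclusion

The three randomised Horn problems, which run in parallel at rank $1$, differ when one tries to recover the input. On $\mathrm{Herm}(n)$ and $\mathrm{Herm}_+(n)$ the eigenvalue distribution determines all factors, up to order and scalars. On $\mathrm U(n)$ this holds for non-degenerate spectra. For two arbitrary unitary factors, the remaining ambiguity is generated exactly by the polygon exchanges.

We have not classified the coincidences among three or more degenerate unitary factors. Remark 1 shows that further relations appear, already for $n=2$. Our argument does not reach them, since it uses the Cauchy–Binet formula to turn a product of exactly two determinants into principal minors.

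The other compact simple groups also remain open. For the orthogonal and symplectic groups the characters are again given by determinants, but the shift invariance used in Section 4 would have to be replaced.
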